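# What Priority-Constrained Aggregation Optimizes: Implicit Selection on the Pareto Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-free aggregation chooses each federated update so that, to first order, no client's loss increases. Existing theory shows that such methods approach the Pareto set, but it does not say which model they return. We show that when the step lengths are not square-summable, the iterates keep overshooting the Pareto set and travel along it to a point that is independent of the initialization. For strongly convex losses in general position with a common Hessian, the FedPCD direction leads to the unique minimizer of $\max_i\|\nabla F_i\|$, for every positive progress threshold and every choice of aggregation weights. With FedPCD's own step rescaling, the only other possible limit is the FedAvg optimum, which repels most nearby initializations when there are at least three clients. The minimax guarantee is stable under Hessian dissimilarity. With many local steps no similarity is needed, and the selected model approaches the center of the smallest ball containing the clients' individual optima. The same principle identifies the implicit objectives of normalized DualProj, UPGrad, Nash-MTL and FairGrad.

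## 1 Introduction

Federated learning (FL) trains one model for clients whose data, and hence whose preferred models, differ. FedAvg settles their disagreement by minimizing a weighted average of their losses (McMahan et al., 2017). Conflict-free methods instead require each update to be a descent direction for every client. Their guarantees typically end at Pareto stationarity or Pareto optimality. This says little about fairness, since a model fitted to a single client is also Pareto optimal.

FedPCD (Irshaid et al., 2026) makes the question especially sharp. It projects the FedAvg direction onto normalized client-progress constraints and then restores the length of the FedAvg update. Its authors report strong worst-client accuracy although the method has no fairness objective. They prove that, under a uniform alignment condition, every client gradient tends to zero, a property called composite multi-stationarity (CMS). For strongly convex losses this requires all clients to share a minimizer. When the minimizers differ, the iterates reach a set on which no common descent direction exists, but the rescaling prevents them from stopping.

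We determine where they go. Near the Pareto set, a step of length $s$ gives the clients first-order gains that average $\mathcal O(s^2)$, and it costs them curvature terms of the same order. The aggregation rule divides the gains, while the losses determine the costs. The model drifts until the two are balanced. Our contributions are:

- We prove a selection principle for every normalized non-conflicting rule. It bounds the long-run location of the iterates in terms of how the rule divides progress near the Pareto set.

- We show that under shared curvature the FedPCD direction minimizes the largest client gradient norm. It therefore finds the best possible approximation to CMS, and the primary objective has no influence on this point. We also identify the limits of four other standard rules.

- We extend the result to FedPCD's own step rescaling and to dissimilar Hessians, and we show that the optimum of the primary objective is unstable.

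- We determine the behavior of FedPCD under many local steps for arbitrarily heterogeneous strongly convex losses. Irshaid et al. leave this regime open.

## 2 Related Work

### 2.1 Multi-Objective Federated Optimization

Common-descent methods go back to Fliege & Svaiter (2000) and Désidéri (2012), and Hu et al. (2022) brought them to FL. Later rules include DualProj (Lopez-Paz & Ranzato, 2017), Nash-MTL (Navon et al., 2022), FairGrad (Ban & Ji, 2024), UPGrad (Quinton & Rey, 2024) and PCD (Varam & AlHajri, 2026).

Hu et al. (2026) give a unified proof that non-conflicting convex combinations of gradients reach Pareto stationarity. Quinton & Rey prove convergence of UPGrad to the Pareto front under convexity and a bounded-weight condition. Neither result identifies the limit. Varam & AlHajri show that the normalized PCD direction cannot vanish at a conflict equilibrium, which is our starting point. Yoon et al. (2026) use a Chebyshev center to choose a *direction*, whereas the center in our results is the limiting *model*.

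Methods that reach a designated Pareto point build the target into the algorithm (Mohri et al., 2019; Mahapatra & Rajan, 2020; Liu et al., 2021). Empirically, conflict-free methods often perform like simple scalarizations (Kurin et al., 2022; Xin et al., 2022). Gwardys et al. (2026) observe that norm-rescaled UPGrad moves weight toward small clients. Theorem 4.2 gives exact statements of this kind in an idealized setting.

### 2.2 Implicit Bias of Finite Steps

Arora et al. (2022) show that normalized gradient descent oscillates across a manifold of minimizers and drifts along it toward lower sharpness. Related effects appear in Bartlett et al. (2023) and Cohen et al. (2025). We take from these works the idea that oscillation produces slow motion. Here the motion is along a Pareto set, so it redistributes loss among clients. Our proof does not track the oscillation. It uses a potential built from the merit function of Tanabe et al. (2024), together with classical enclosing-ball duality (Elzinga & Hearn, 1972).

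## 3 The Pareto Selection Framework

### 3.1 Preliminaries

There are $N\ge2$ clients with losses $F_i:\mathbb R^n\to\mathbb R$, where $n\ge N$. Let $\mathcal W$ be the probability simplex in $\mathbb R^N$. For $q\in\mathcal W$, write
$$F_q=\sum_iq_iF_i,\qquad V_q=F_q-\min F_q .$$
The FedAvg objective is $F=F_p$, where all $p_i>0$, and its minimizer is $\theta_{\rm avg}$. The Pareto set $\mathcal P$ consists of the minimizers of the functions $F_q$.

**Assumption 1.** Each $F_i$ is $C^2$, with $\mu I\preceq\nabla^2F_i\preceq LI$ and $\mu>0$.

**Assumption 2 (general position).** At each point of $\mathcal P$, the $N$ client gradients are affinely independent.

Assumption 2 is the usual condition under which $\mathcal P$ is a curved simplex (Hamada et al., 2020). Each $z\in\mathcal P$ then has unique weights $q(z)$ with $\nabla F_{q(z)}(z)=0$. Define
$$\beta=\frac1\mu\sup_{i,j,\theta}\|\nabla^2F_i(\theta)-\nabla^2F_j(\theta)\|,\qquad 
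\Gamma(\theta)=\max_i\|\nabla F_i(\theta)\|,\qquad \Gamma_\star=\min\Gamma .$$
The number $\beta$ is the standard Hessian dissimilarity (Karimireddy et al., 2020), divided by $\mu$. The function $\Gamma$ vanishes exactly at CMS points.

We call $\beta=0$ *shared curvature*. In this case $F_i(\theta)=\Phi(\theta)-b_i^\top\theta$ up to constants, and the vectors $b_i$ may be arbitrarily far apart. One example is regularized maximum likelihood in an exponential family with bounded sufficient statistics and arbitrary client data. Another is regularized linear or logistic regression with common inputs and client-specific labels.

### 3.2 Non-Conflicting Aggregation

All clients participate and report exact gradients $g_i=\nabla F_i(\theta)$. Write $r_i=\|g_i\|$. A *rule* assigns to each $\theta\notin\mathcal P$ a unit vector $u(\theta)$ that is a nonnegative combination of the $g_i$ and has nonnegative *gains* $a_i=g_i^\top u$. A run is a sequence
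$$\theta_{t+1}=\theta_t-s_t\,u(\theta_t),\qquad s_t\ge0. \tag{1}$$

The set $\mathcal P$ has measure zero. If a run lands on it, we let $u$ be any unit vector orthogonal to all the $g_i$. Such a vector exists because the $g_i$ are then linearly dependent and $n\ge N$.

We study the normalizations of the following directions. Let $\Pi_{\mathcal C}$ be the projection onto $\mathcal C=\{d:g_i^\top d\ge0\ \forall i\}$.

- **FedPCD**, with $\tau\in(0,1]$ and its numerical normalization constant set to zero:
$$\tilde d=\arg\min_d\tfrac12\Big\|d-\frac{\nabla F}{\|\nabla F\|}\Big\|^2\quad\text{s.t.}\quad g_i^\top d\ge\tau r_i\ \ \forall i. \tag{2}$$
- **DualProj:** $\Pi_{\mathcal C}(\nabla F)$. This is FedPCD with $\tau=0$.
- **UPGrad:** $\sum_kp_k\Pi_{\mathcal C}(g_k)$.
- **$\alpha$-fair aggregation**, $\alpha>0$: the maximizer of $\sum_iU(g_i^\top d)$ over $d\in\mathcal C$ with $\|d\|\le1$, where $U'(x)=x^{-\alpha}$. This is FairGrad, and $\alpha=1$ is Nash-MTL.

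FedPCD's own rescaling corresponds to $s_t=\eta_t\|\nabla F(\theta_t)\|$, where $\eta_t$ is the server learning rate.

### 3.3 Progress Shares

Gains may vanish near $\mathcal P$, but their proportions remain informative. For $z\in\mathcal P$, let $\mathcal S(z)\subseteq\mathcal W$ be the set of limit points of $a/\|a\|_1$ as $\theta\to z$ from outside $\mathcal P$. We call its elements *shares*.

For example, suppose two clients share curvature and both constraints in (2) bind. Then $a_i=\gamma r_i$, where $\gamma=\tau/\|\tilde d\|$. Since $F_1-F_2$ is affine, a step changes it by exactly $-s\gamma(r_1-r_2)$. Each such step favors the client with the larger gradient. Overshooting keeps $\gamma$ from dying out, so these small transfers accumulate.

## 4 Theoretical Analysis

Assumptions 1 and 2 hold unless stated otherwise. All proofs are in App. A.

**Theorem 4.1 (Selection principle).** *Fix a rule, weights $w\in\mathcal W$ and a level $v>0$. Suppose that*
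$$w^\top\sigma>(1+\beta)\,q(z)^\top\sigma\qquad\text{for all }z\in\mathcal P\text{ with }V_w(z)\ge v\text{ and all }\sigma\in\mathcal S(z). \tag{3}$$
*Then for every $\epsilon>0$ there is $\bar s>0$ such that every run with $\limsup s_t<\bar s$ and $\sum_ts_t^2=\infty$ eventually satisfies $V_w(\theta_t)\le v+\epsilon$. For a constant step length $s$, this holds after $\mathcal O(s^{-2})$ rounds.*

Under shared curvature, condition (3) isolates a single point for each of our rules.

**Theorem 4.2 (Implicit objectives).** *Let $\beta=0$, $s_t\to0$ and $\sum_ts_t^2=\infty$. From every initialization, $\theta_t$ converges to the unique minimizer of the objective in the last column.*

| Rule | Shares where all $q_i>0$ | Implicit objective |
|---|---|---|
| FedPCD, any $\tau\in(0,1]$ | $\sigma_i\propto r_i$ | $\max_i\lVert\nabla F_i\rVert$ |
| DualProj ($\tau=0$) | supported on $\arg\min_i q_i/p_i$ | $\sum_ip_iF_i$ |
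| UPGrad | $\sigma_i\propto p_i/q_i^2$ | $\sum_i\sqrt{p_i}\,F_i$ |
| Nash-MTL, FairGrad | $\sigma_i\propto q_i^{-1/\alpha}$ | $\sum_iF_i$ |

The schedule $s_t\propto(t+1)^{-1/2}$ qualifies. In the limit, $\tau$ does not interpolate between the primary objective and the clients. The value $\tau=0$ gives FedAvg's solution, and every positive value gives the same minimax solution. When the Hessian is the identity, $\Gamma^2/2$ is the largest client excess loss. FedPCD minimizes it, while FedAvg with two very unequally weighted clients misses the minimum by a factor approaching four.

The role of $\sum_ts_t^2$ is essential. Smoothness and $a_i\ge0$ give
$$F_i(\theta_T)\le F_i(\theta_0)+\frac L2\sum_{t<T}s_t^2 .$$
Moving between two Pareto points raises some client's loss. Hence the order $s^{-2}$ in Theorem 4.1 cannot be improved, and small square-summable steps leave the outcome dependent on the initialization.

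We next use FedPCD's own step lengths, which vanish at $\theta_{\rm avg}$.

**Theorem 4.3 (Minimax behavior of FedPCD).** *Let $\beta\le1/16$ and $s_t=\eta_t\|\nabla F(\theta_t)\|$, with $\sum_t\eta_t^2=\infty$.*

*(a) For every $\epsilon>0$ there is $\bar\eta>0$ such that, if $\limsup\eta_t<\bar\eta$, every run either converges to $\theta_{\rm avg}$ or satisfies*
$$\limsup_{t\to\infty}\Gamma(\theta_t)\le\Big(1+3\sqrt{\beta L/\mu}\Big)\Gamma_\star+\epsilon .$$
*In particular, if $\beta=0$ and $\eta_t\to0$, every run converges to $\theta_{\rm avg}$ or to $\arg\min\Gamma$.*

*(b) Suppose $\beta=0$, $N\ge3$, $\theta_{\rm avg}\ne\arg\min\Gamma$, and $\sup_t\eta_t$ is sufficiently small. As $\rho\to0$, the initializations that converge to $\theta_{\rm avg}$ occupy a fraction $\mathcal O(\rho^{1/4})$ of the ball of radius $\rho$ around it.*

Local training removes the need for similar Hessians. Let $T_i(\theta)$ be the result of $K$ gradient steps on $F_i$ with rate $0<\eta_\ell\le1/L$. FedPCD then uses the displacements $g_i=\theta-T_i(\theta)$ in place of gradients, and $\sum_ip_ig_i$ in place of $\nabla F$. Here $\eta_t$ denotes the ratio of the server learning rate to $\eta_\ell$.

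**Theorem 4.4 (Many local steps).** *Replace Assumption 2 by affine independence of the client minimizers $\theta_1^\star,\dots,\theta_N^\star$, and let $\beta$ be arbitrary. Let $\theta_{\rm c}$ be the center of the smallest ball containing these minimizers. For every $\theta_0$ and $\epsilon>0$ there are $K_0$ and $\bar\eta>0$ with the following property. If $K\ge K_0$, $\sup_t\eta_t\le\bar\eta$ and $\sum_t\eta_t^2=\infty$, then FedPCD either converges to the fixed point of $K$-step FedAvg or satisfies*
$$\limsup_{t\to\infty}\|\theta_t-\theta_{\rm c}\|\le\epsilon .$$

The threshold $K_0$ does not grow as the steps shrink, even though selection is only a second-order effect. In Theorems 4.3(a) and 4.4, the FedAvg alternative is needed only when $\sum_ts_t^2<\infty$. Any positive floor on the rescaling norm removes it.

Without convexity or similarity, a necessary condition remains.

**Proposition 4.5 (Curvature balance).** *Let the $F_i$ be arbitrary $C^2$ losses. Let $z$ be a point with $\nabla F(z)\ne0$ and affinely independent client gradients. Suppose that, along a sequence of constant learning rates tending to zero, FedPCD with $K=1$ has infinite runs confined to balls about $z$ whose radii tend to zero. Then $\nabla F_q(z)=0$ for some $q\in\mathcal W$. Moreover, there are $\chi\ge0$ and $M\succeq0$ with $\operatorname{tr}M=1$ such that, for every $i$,*
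$$M\nabla F_i(z)=0,\qquad \operatorname{tr}\big(M\nabla^2F_i(z)\big)\ge\chi\|\nabla F_i(z)\|,$$
*and equality holds whenever $q_i>0$.*

When $\chi>0$, all clients with positive weight and nonzero gradient have the same ratio of gradient norm to curvature along $M$, and no client has a larger one.

## 5 Conclusion

Normalized conflict-free aggregation continues to move after it reaches the Pareto set, and its progress shares determine where it goes. For FedPCD, normalized constraints and a restored step length together produce a minimax solution. This gives a mechanism by which fairness can arise without a fairness objective.

The results assume full participation, exact gradients and small server steps. They do not cover client history or the neural-network experiments of Irshaid et al. For one local step and strongly dissimilar Hessians, Theorem 4.1 and Proposition 4.5 constrain the outcome but do not determine it. The convergence results also concern normalized directions. Unnormalized rules, and step-size rules that force every loss to decrease, can stop elsewhere on the Pareto set.

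## A Expanded Theoretical Analysis

### A.1 Assumptions and Proof Overview

The function $V_w$ need not decrease near $\mathcal P$, because curvature costs can exceed first-order gains. We subtract from it a multiple of
$$E(\theta)=\min_{q\in\mathcal W}V_q(\theta),$$
which incurs nearly the same costs. Condition (3) allows a multiple for which both the first-order and second-order terms of the difference are negative.

Throughout, $c$ and $C$ are positive constants that do not depend on the round or the step sizes. Write $g_q=\sum_iq_ig_i$ and $h=\min_{q\in\mathcal W}\|g_q\|$. We use four elementary facts.

First, strong convexity gives
$$\tfrac\mu2\operatorname{dist}(\theta,\mathcal P)^2\le E(\theta)\le\frac{h^2}{2\mu}. \tag{4}$$

Second, $\mathcal P$ is compact, so Assumption 2 provides $\varrho>0$ such that, on a neighborhood of $\mathcal P$,
$$\Big\|\sum_iy_ig_i\Big\|\ge\varrho\|y\|_1\qquad\text{whenever }\sum_iy_i=0. \tag{5}$$
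In particular, if $\theta\to z\in\mathcal P$ and weights $\pi\in\mathcal W$ satisfy $g_\pi\to0$, then $\pi\to q(z)$.

Third, Taylor's formula with integral remainder gives
$$F_i(\theta-su)-F_i(\theta)=-sa_i+D_i,\qquad \tfrac\mu2s^2\le D_i\le\tfrac L2s^2,\qquad D_i\le(1+\beta)D_j. \tag{6}$$

Fourth, outside $\mathcal P$ we can write $u=g_\pi/\|g_\pi\|$ with $\pi\in\mathcal W$. Hence
$$\|a\|_1\ge\pi^\top a=\|g_\pi\|\ge h. \tag{7}$$

### A.2 Supporting Results

**Lemma A.1 (Potential decrease).** *The minimizer $q(\theta)$ in the definition of $E$ is unique and continuous, and it agrees with the Pareto weights on $\mathcal P$. Let $\lambda>1+\beta$ and $\Omega=V_w-\lambda E$. Suppose the gains of a unit vector $u$ satisfy $\|a\|_1\le A$ and*
$$(w-\lambda q(\theta))^\top a\ge c_0\|a\|_1,\qquad c_0>0. \tag{8}$$
*Then there are $c_1,s_*>0$, depending only on $\lambda,\beta,c_0,A,\mu,L,\varrho$, such that*
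$$\Omega(\theta-su)\le\Omega(\theta)-c_1\big(s\|a\|_1+s^2\big)\qquad\text{for }0\le s\le s_*. \tag{9}$$

*Proof.* Let $\Psi(q)=\min F_q$, attained at $z$. One gradient step on $F_{q'}$ from $z$, together with (5), gives
$$\Psi(q')\le F_{q'}(z)-\frac{\|\nabla F_{q'}(z)\|^2}{2L}\le\Psi(q)+\sum_i(q_i'-q_i)F_i(z)-\frac{\varrho^2}{2L}\|q'-q\|_1^2 .$$
Thus $q\mapsto V_q(\theta)$ is $(\varrho^2/L)$-strongly convex in $\|\cdot\|_1$. This proves the first assertions.

Put $q=q(\theta)$ and $y=-sa+D$. For every $q'\in\mathcal W$,
$$V_{q'}(\theta-su)=V_{q'}(\theta)+q'^\top y\ge E(\theta)+q^\top y+\frac{\varrho^2}{2L}\|q'-q\|_1^2-\|q'-q\|_1\|y\|_\infty .$$
Therefore
$$E(\theta-su)\ge E(\theta)+q^\top y-\frac{L}{2\varrho^2}\|y\|_\infty^2 .$$
By (6), $w^\top D\le(1+\beta)q^\top D$. Combining these bounds with (8) gives
$$\Omega(\theta-su)-\Omega(\theta)\le-c_0s\|a\|_1-(\lambda-1-\beta)\frac\mu2s^2+\frac{\lambda L}{\varrho^2}\Big(As^2\|a\|_1+\frac{L^2s^4}4\Big).$$
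For small $s$, the last term is at most half the combined size of the two negative terms. ∎

**Lemma A.2 (Geometry of the FedPCD program).** *Let $g_1,\dots,g_N$ have norms at most $G$ and satisfy (5). Let $a$ be the FedPCD gains. Put $\gamma=\tau/\|\tilde d\|$ if $h>0$, and $\gamma=0$ otherwise. Then*
$$a_i\ge\gamma r_i\ge ch,\qquad\gamma\le\frac{\|a\|_1}{2\varrho},\qquad q^\top(a-\gamma r)\le C\|g_q\|^{1/2}\|a\|_1\quad\forall q\in\mathcal W,$$
*where $c$ and $C$ depend only on $\tau,G,\varrho$.*

*Proof.* If $h=0$, then $a=0$ and there is nothing to prove. Otherwise the constraints give $a_i\ge\gamma r_i$. The second claim follows because $r_1+r_2\ge\|g_1-g_2\|\ge2\varrho$.

Let $\xi$ be the minimum-norm point of $\operatorname{conv}\{g_i/r_i\}$. The vector $\tau\xi/\|\xi\|^2$ is feasible in (2). Thus $\|\tilde d\|\le2+\tau/\|\xi\|\le3/\|\xi\|$, and $\gamma\ge\tau\|\xi\|/3$. Write $\xi=g_\pi/(\pi^\top r)$ with $\pi\in\mathcal W$. Applying (5) to the difference between $\pi$ and the $i$th vertex of $\mathcal W$ gives
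$$\pi^\top r\le r_i+\frac G\varrho\big(\|g_\pi\|+r_i\big).$$
Both $\|g_\pi\|$ and $r_i$ are at least $h$. Hence $1/\|\xi\|\le(1+2G/\varrho)r_i/h$, which proves $\gamma r_i\ge ch$.

For the last claim, set $x=\|g_q\|^{1/2}$. If $x\ge\tau/2$, it holds with $C=2/\tau$. If $\gamma\ge x$, then $q^\top a\le x^2\le x\gamma\le x\|a\|_1/(2\varrho)$.

It remains to treat $\gamma<x<\tau/2$, in which case $\|\tilde d\|>2$. The optimality conditions give
$$\tilde d=\tilde g_0+\sum_i\nu_i\,g_i/r_i,$$
where $\tilde g_0$ is the unit primary direction and $\nu\ge0$ is supported on $\{i:a_i=\gamma r_i\}$. Taking the inner product with $\tilde d$ gives $\tau\|\nu\|_1\ge\|\tilde d\|^2/2$. For the weights $\pi'_i\propto\nu_i/r_i$, it follows that
$$\|g_{\pi'}\|\le\frac{G(\|\tilde d\|+1)}{\|\nu\|_1}\le3G\gamma .$$
By (5), $\|q-\pi'\|_1\le(1+3G)x/\varrho$. Finally,
$$q^\top(a-\gamma r)=(q-\pi')^\top(a-\gamma r)\le\|q-\pi'\|_1\|a\|_1. \qquad ∎$$

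Divide by $\|a\|_1$ and pass to the limit. Every FedPCD share $\sigma\in\mathcal S(z)$ then satisfies
$$\sigma\ge\chi\,r(z)\ \text{ coordinatewise},\qquad q(z)^\top\sigma\le\chi\,q(z)^\top r(z),\qquad\text{for some }\chi\ge0. \tag{10}$$
This includes points on the boundary of the Pareto simplex.

**Lemma A.3 (Enclosing-ball inequality).** *Let $\beta\le1/16$. There are $w^\circ\in\mathcal W$ and $R>0$ with the following properties.*

*(i) For every $\theta$,*
$$\sqrt{1-\beta^2}\,R\le\Gamma(\theta)\le R+(1+\beta)\|\nabla F_{w^\circ}(\theta)\|.$$
*If $\beta=0$, the minimizer of $F_{w^\circ}$ is the unique minimizer of $\Gamma$.*

*(ii) Let $v>7\beta R^2/(2\mu)$ and $w=(1-\zeta)w^\circ+\zeta\mathbf 1/N$, with $\zeta>0$ sufficiently small. Then $w^\top\sigma>(1+\beta)q(z)^\top\sigma$ whenever $z\in\mathcal P$, $V_w(z)\ge v$, and $\sigma\in\mathcal W$ satisfies (10).*

*Proof.* By Brouwer's theorem, the map $w\mapsto\Pi_{\mathcal W}\big(w+r(\arg\min F_w)\big)$ has a fixed point $w^\circ$. Set
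$$\theta^\circ=\arg\min F_{w^\circ},\qquad g_i^\circ=\nabla F_i(\theta^\circ),\qquad R=\Gamma(\theta^\circ).$$
Then $\sum_iw_i^\circ g_i^\circ=0$, and $\|g_i^\circ\|=R$ on the support of $w^\circ$. Assumption 2 gives $R>0$.

For any $\theta$, put $m=\nabla F_{w^\circ}(\theta)$. The map $\nabla(F_i-F_{w^\circ})$ is $\beta\mu$-Lipschitz, and $\|m\|\ge\mu\|\theta-\theta^\circ\|$. Hence
$$\|g_i-g_i^\circ-m\|\le\beta\|m\|. \tag{11}$$
This gives the upper bound in (i). Minkowski's inequality with weights $w^\circ$, followed by Cauchy–Schwarz, gives
$$\Gamma(\theta)\ge\sqrt{R^2+\|m\|^2}-\beta\|m\|\ge\sqrt{1-\beta^2}\,R .$$
This proves the rest of (i).

Now take $\theta=z\in\mathcal P$, and write $q=q(z)$ and $x=\|m\|/R$. From (11) and $g_q=0$,
$$w^{\circ\top}r\ge\frac1R\sum_iw_i^\circ\,g_i^{\circ\top}g_i\ge R(1-\beta x),$$
$$(q^\top r)^2\le\sum_iq_i\|g_i\|^2=\sum_iq_i\|g_i-m\|^2-\|m\|^2\le R^2\big[(1+\beta x)^2-x^2\big].$$
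The second inequality forces $x\le16/15$. In this range,
$$(1+\beta)^2(1+\beta x)^2-(1-\beta x)^2=\beta(1+2x+\beta x)(2+\beta+\beta^2x)\le7\beta .$$
Therefore $x^2>7\beta$ implies $w^{\circ\top}r>(1+\beta)q^\top r$. Since $\|m\|^2\ge2\mu V_{w^\circ}(z)$, this strict inequality holds whenever $V_{w^\circ}(z)>v_0:=7\beta R^2/(2\mu)$.

For small $\zeta$, the set $\{z\in\mathcal P:V_w\ge v\}$ lies in the compact set $\{z\in\mathcal P:V_{w^\circ}\ge(v+v_0)/2\}$. After reducing $\zeta$, we have $(1-\zeta)w^{\circ\top}r\ge(1+\beta)q^\top r$ throughout the latter. By (10),
$$w^\top\sigma\ge(1-\zeta)\chi\,w^{\circ\top}r+\frac\zeta N>(1+\beta)\chi\,q^\top r\ge(1+\beta)q^\top\sigma. \qquad ∎$$

### A.3 Proof of the Selection Principle

*Proof of Theorem 4.1.*

**A uniform margin.** There are $\lambda>1+\beta$ and $c_0,e_0>0$ such that (8) holds whenever $E(\theta)\le e_0$ and $V_w(\theta)\ge v$. Otherwise, choose violating points as $\lambda\downarrow1+\beta$ and $c_0,e_0\downarrow0$. These points lie outside $\mathcal P$, because $a=0$ satisfies (8). By (4), a subsequence converges to some $z\in\mathcal P$ with $V_w(z)\ge v$, and its normalized gains converge to some $\sigma\in\mathcal S(z)$. Continuity of $q(\cdot)$ gives $w^\top\sigma\le(1+\beta)q(z)^\top\sigma$, contradicting (3).

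Fix a positive $e\le\min\{e_0,\epsilon/(2\lambda)\}$. After discarding finitely many rounds, assume $s_t\le\bar s$ for all $t$.

**Confinement near the Pareto set.** When $E\ge e/2$, (4) and (7) give $\|a\|_1\ge\sqrt{\mu e}$. For small $\bar s$, such a step decreases $\sum_iF_i$ by at least $s_t\sqrt{\mu e}/2$. Since $\sum_ts_t=\infty$, the run reaches $\{E<e/2\}$.

By (6), every step increases $E$ by at most $Ls_t^2/2$. Any later stay in $\{E\ge e/2\}$ therefore begins in a fixed bounded set. The decrease of $\sum_iF_i$ bounds the total step length of that stay by a constant $C$. During the stay,
$$E\le e/2+L\bar s^2/2+CL\bar s/2 .$$
For small $\bar s$, we conclude that $E(\theta_t)\le e$ from the first visit to $\{E<e/2\}$ onward. The gains are bounded on this set.

**Motion along the Pareto set.** While $V_w(\theta_t)\ge v$, Lemma A.1 gives (9). The potential $\Omega$ is bounded on $\{E\le e\}$, and $\sum_ts_t^2=\infty$. Thus $V_w(\theta_t)<v$ at some time.

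After any such round, $\Omega\le V_w\le v+L\bar s^2/2$. In all other rounds $\Omega$ does not increase. From then on,
$$V_w=\Omega+\lambda E\le v+L\bar s^2/2+\lambda e\le v+\epsilon .$$
For constant $s$, reaching $\{E<e/2\}$ takes $\mathcal O(s^{-1})$ rounds, and reaching $\{V_w<v\}$ takes $\mathcal O(s^{-2})$ more. ∎

### A.4 Identification of the Implicit Objectives

*Proof of Theorem 4.2.*

**FedPCD.** By (10) and Lemma A.3(ii), Theorem 4.1 applies with arbitrarily small $v$, $\zeta$ and $\epsilon$. As $\zeta\to0$, $V_w\to V_{w^\circ}$ uniformly on bounded sets. Hence $V_{w^\circ}(\theta_t)\to0$, and Lemma A.3(i) identifies the limit.

For the other rules, let $w$ be the normalized weights in the last column of the table. It suffices to show $w^\top\sigma>q^\top\sigma$ whenever $q=q(z)\ne w$ and $\sigma\in\mathcal S(z)$, since Theorem 4.1 then applies for every $v>0$.

All $w_i$ are positive, so we may assume $q^\top\sigma>0$. Along a sequence defining $\sigma$, we have $q^\top a=g_q^\top u\to0$, and therefore $\|a\|_1\to0$. By (7) and (5), the weights in $u=g_\pi/\|g_\pi\|$ satisfy $\pi\to q$.

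**DualProj.** Here $\pi=(p+\nu)/(1+\|\nu\|_1)$, where $\nu\ge0$ and $\nu_ia_i=0$. Every client with positive gain thus minimizes $\pi_i/p_i$. Passing to the limit,
$$q^\top\sigma=\Big(\min_i\frac{q_i}{p_i}\Big)p^\top\sigma<p^\top\sigma .$$

**$\alpha$-fair aggregation.** The optimality conditions give $\pi_i\propto a_i^{-\alpha}$. With $\hat\sigma=a/\|a\|_1$,
$$N\pi^\top\hat\sigma-1=\sum_{i<j}(\pi_i-\pi_j)(\hat\sigma_i-\hat\sigma_j)\le-\frac{\pi_{\max}-\pi_{\min}}N\Big[1-\Big(\frac{\pi_{\min}}{\pi_{\max}}\Big)^{1/\alpha}\Big].$$
Here every summand is nonpositive, and we kept the extreme pair and used $\hat\sigma_{\max}\ge1/N$. If $q$ is not uniform, the limit gives $q^\top\sigma<1/N=w^\top\sigma$.

**UPGrad.** Write $d_k=\Pi_{\mathcal C}(g_k)=g_k+\sum_j\nu_{kj}g_j$ and $\ell_k=\|d_k\|>0$. The multipliers minimize $\|g_k+\sum_j\nu_{kj}g_j\|$ over $\nu_k\ge0$. They satisfy $\nu_{kj}\,g_j^\top d_k=0$, so $g_k^\top d_k=\ell_k^2$ and $\nu_{kk}=0$.

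Let $\pi^k\in\mathcal W$ be the normalized coefficients of $d_k$. Let $\pi^0$ attain $h$, so that $\pi^0\to q$. Then
$$\frac h{\pi^k_k}\le\frac{\|g_{\pi^k}\|}{\pi_k^k}=\ell_k\le\frac h{\pi^0_k}. \tag{12}$$
Moreover, $\ell_k\to0$ implies $\pi^k\to q$. Consequently $\ell_k/h\to1/q_k$ if $q_k>0$, and $\ell_k/h\to\infty$ if $q_k=0$.

Since $u\in\mathcal C$, we have $a_j\le d_j^\top u\le\ell_j$. We also have $a_k\ge p_k\ell_k^2/\max_j\ell_j$, so $\|a\|_1\ge p_{\min}\max_j\ell_j$. If some $q_k$ vanished, these bounds would give $q^\top\sigma=0$, which we have excluded.

Thus all $q_k$ are positive, and eventually $\nu_{kj}>0$ for all $j\ne k$. Then $a_j\propto p_j\ell_j^2$, and so $\sigma_j\propto w_j^2/q_j^2$.

Put $x_j=w_j/q_j$. Since $\sum_jw_j/x_j=1$ and $q\ne w$, Jensen's inequality gives $\sum_jw_jx_j>1$. Therefore
$$\frac{w^\top\sigma}{q^\top\sigma}=\frac{\sum_jw_jx_j^2}{\sum_jw_jx_j}\ge\sum_jw_jx_j>1. \qquad ∎$$

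### A.5 FedPCD with Its Own Rescaling

*Proof of Theorem 4.3(a).* We first bound the step lengths. By (4) and smoothness, $h\le\|\nabla F\|\le C(1+h)$. By (7), $\nabla F^\top u\ge p_{\min}h$. For small $\eta_t$, a step with $h\ge1$ therefore decreases $F$ by at least $c\eta_t$. A step with $h<1$ starts and ends in a fixed bounded set. Hence the run eventually remains in a fixed sublevel set of $F$, and $\limsup s_t\le C\limsup\eta_t$.

Suppose $\sum_ts_t^2<\infty$. Then $F(\theta_t)$ converges, because it is bounded below and its increments are at most $Ls_t^2/2$. Also $\liminf\|\nabla F(\theta_t)\|=0$, since $\sum_t\eta_t^2=\infty$. Strong convexity gives $\theta_t\to\theta_{\rm avg}$.

Suppose instead that $\sum_ts_t^2=\infty$. For any prescribed $\epsilon'>0$ and sufficiently small $\bar\eta$, Lemma A.3(ii) and Theorem 4.1 give
$$\limsup V_{w^\circ}(\theta_t)\le\frac{7\beta R^2}{2\mu}+\epsilon'.$$
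The claim follows from $\|\nabla F_{w^\circ}\|^2\le2LV_{w^\circ}$, Lemma A.3(i), and the inequality
$$\frac{1+(1+\beta)\sqrt{7\beta L/\mu}}{\sqrt{1-\beta^2}}\le1+3\sqrt{\beta L/\mu}\qquad(\beta\le1/16). \qquad ∎$$

*Proof of Theorem 4.3(b).* Choose $v,w$ from Lemma A.3(ii) and $\epsilon>0$ such that $v+\epsilon<V_w(\theta_{\rm avg})$. Consider a run that starts within distance $\rho$ of $\theta_{\rm avg}$ and converges to it.

For small $\rho$, the run starts in the set $\{E<e/2\}$ of App. A.3 and remains in $\{E\le e\}$. It never has $V_w<v$, since it would then stay below $v+\epsilon$. Thus (9) holds in every round. Summing gives
$$\sum_t\big(s_t\|a_t\|_1+s_t^2\big)\le C\big[\Omega(\theta_0)-\Omega(\theta_{\rm avg})\big]\le C\rho .$$
By (6), $F(\theta_t)-F(\theta_{\rm avg})\le C\rho$, so $\|\theta_t-\theta_{\rm avg}\|\le C\sqrt\rho$ for all $t$.

Let $\bar r=r(\theta_{\rm avg})$. Apply Lemma A.2 with $q=p$. Since $a-\gamma r\ge0$ and $p_{\min}>0$,
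$$\|a_t-\gamma_t\bar r\|_1\le C\rho^{1/4}\|a_t\|_1 .$$
As $N\ge3$, there is $y\ne0$ orthogonal to both $\mathbf 1$ and $\bar r$. The function $\ell=\sum_iy_iF_i$ is affine because $\beta=0$, and it is nonconstant by (5). We obtain
$$|\ell(\theta_0)-\ell(\theta_{\rm avg})|=\Big|\sum_ts_t\,y^\top a_t\Big|\le C\rho^{5/4}.$$
Thus $\theta_0$ lies in a slab of width $\mathcal O(\rho^{5/4})$, which occupies a fraction $\mathcal O(\rho^{1/4})$ of the ball. ∎

### A.6 Many Local Steps

*Proof of Theorem 4.4.* The map $T_i$ fixes $\theta_i^\star$ and is $\delta$-Lipschitz, where $\delta=(1-\eta_\ell\mu)^K$. The displacements need not be gradient fields. We compare them with gradients of quadratics whose centers move slowly.

Let $B=\operatorname{conv}\{\theta_i^\star\}$ and $M_0=\operatorname{dist}(\theta_0,B)+1$. We work within distance $M_0+2$ of $B$ and take $\delta$ and $\bar\eta$ small. Constants do not depend on $K$. In this region, $\|T_i(\theta)-\theta_i^\star\|\le C\delta$. Hence Lemma A.2 holds with uniform constants, and $s_t\le C\bar\eta$.

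**Frozen quadratics.** For $b=(b_1,\dots,b_N)$ near $(\theta_1^\star,\dots,\theta_N^\star)$, let $\Pi(\theta;b)$ be the projection of $\theta$ onto $\operatorname{conv}\{b_i\}$. Its barycentric coordinates minimize over $\mathcal W$ a uniformly strongly convex quadratic whose coefficients are Lipschitz in $b$. Thus $\Pi$ is Lipschitz in $b$. For small $\delta$, the map
$$x\mapsto\Pi\big(\theta;T_1(x),\dots,T_N(x)\big)$$
is therefore a $\tfrac12$-contraction of the closed unit neighborhood of $B$.

Let $z$ be its fixed point. Put $b_i=T_i(z)$ and $\rho=\|\theta-z\|$, and write $z=\sum_iq_ib_i$. The *frozen* losses $\frac12\|\cdot-b_i\|^2$ have $\beta=0$ and $\mu=L=1$. For these losses,
$$q(\theta)=q,\qquad E(\theta)=\tfrac12\rho^2,\qquad V_w(\theta)=\tfrac12\Big\|\theta-\sum_iw_ib_i\Big\|^2 .$$

We have $\|g_i-(\theta-b_i)\|=\|T_i(\theta)-T_i(z)\|\le\delta\rho$. It follows that $\rho/2\le h\le\|g_q\|\le2\rho$, and Lemma A.2 gives $a_i\ge c\rho$. The frozen gains $\hat a_i=(\theta-b_i)^\top u$ thus satisfy
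$$|\hat a_i-a_i|\le\delta\rho\le C\delta a_i . \tag{13}$$

**Motion of the centers.** Use primes for the next round. The projection $\Pi(\cdot;b)$ is nonexpansive and ignores directions orthogonal to all differences $b_i-b_j$. The component of $u$ in the span of these differences has norm at most $C\max_{i,j}|\hat a_i-\hat a_j|\le C\|a\|_1$. The contraction property now gives
$$\|z'-z\|\le2\|\Pi(\theta';b)-z\|\le Cs\|a\|_1,\qquad\|b_i'-b_i\|\le C\delta s\|a\|_1 . \tag{14}$$

**Confinement.** By (14), $\rho'\le\|\theta'-z\|+C\delta s$. Also $\|\theta'-z\|^2=\rho^2-2s\,q^\top\hat a+s^2$. For small $\delta$, these give
$$\rho'^2\le\rho^2-cs\rho+2s^2 . \tag{15}$$
Hence $\rho'\le\max\{\rho,Cs\}$. By induction $\rho\le M_0$, so the run stays in the working region. Moreover, $s_t\ge\eta_t\rho_t/2$ and $\sum_t\eta_t=\infty$. For any fixed $e>0$ and small $\bar\eta$, the run therefore enters $\{\rho\le e\}$ and remains there.

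**Descent.** Apply Lemma A.3 to the losses $\frac12\|\cdot-\theta_i^\star\|^2$, for which $\arg\min\Gamma=\theta_{\rm c}$. Fix a small $v>0$ and corresponding weights $w$, with $\zeta$ small.

There are $\lambda>1$ and $c_0>0$ such that $\hat a$ satisfies (8) whenever $V_w\ge v$ and both $\rho$ and $\delta$ are sufficiently small. Otherwise, take violations with $\lambda\downarrow1$ and $c_0,\rho,\delta\to0$. By (13) and Lemma A.2, a subsequence yields a point of $B$ with $V_w\ge v$ and a vector $\sigma\in\mathcal W$ that satisfies both (10) and $w^\top\sigma\le q^\top\sigma$. This contradicts Lemma A.3(ii).

With the centers frozen, Lemma A.1 now decreases $\Omega=V_w-\lambda E$ by at least $c(s\|a\|_1+s^2)$. By (14), updating the centers changes $\Omega$ by at most $C\delta s\|a\|_1$. For small $\delta$, we obtain
$$\Omega'\le\Omega-c\big(s\|a\|_1+s^2\big)\qquad\text{whenever }\rho\le e\text{ and }V_w\ge v. \tag{16}$$

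**The two outcomes.** Suppose $V_w<v$ at some time after confinement. The induction in App. A.3 gives $V_w\le v+C\bar\eta+\lambda e^2/2$ from then on. Since
$$\|\theta-\theta_{\rm c}\|\le\sqrt{2V_w}+C(\zeta+\delta),$$
sufficiently small parameters make this distance at most $\epsilon$.

Otherwise (16) holds in every later round, and $\sum_t(s_t\|a_t\|_1+s_t^2)<\infty$. Then $z_t$ converges by (14), and $\rho_t$ converges by (15). Because $\sum_t\eta_t^2=\infty$, the aggregate $g_p(\theta_t)$ tends to zero along a subsequence. As $\rho_t\le2\|g_p(\theta_t)\|$, we get $\rho_t\to0$. Thus $\theta_t$ converges to a zero of $g_p$. This is the unique fixed point of the FedAvg map $\sum_ip_iT_i$. ∎

### A.7 Curvature Balance

*Proof of Proposition 4.5.* For each run, let $Z=\sum_{t<T}s_t^2$. Since $\nabla F(z)\ne0$, we can choose the horizons $T$ so that $Z\to\infty$ along the sequence of runs. Define
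$$\hat M=\frac1Z\sum_{t<T}s_t^2u_tu_t^\top,\qquad \hat A=\frac2Z\sum_{t<T}s_ta_t,\qquad\hat\chi=\frac2Z\sum_{t<T}s_t\gamma_t .$$
Sum the Taylor expansions of $F_i$ along a run. The total change in $F_i$ is bounded, so
$$\hat A_i=\operatorname{tr}\big(\hat M\nabla^2F_i(z)\big)+o(1).$$
Thus $\hat A$ is bounded, and by Lemma A.2 so is $\hat\chi$. Pass to a subsequence with limits $M$, $A$ and $\chi$.

If $h(z)>0$, then (7) would give $\|\hat A\|_1\ge c/\eta\to\infty$. Hence $\nabla F_q(z)=0$ for some $q\in\mathcal W$. Averaging the inequalities of Lemma A.2 gives
$$A\ge\chi r(z),\qquad q^\top\big(A-\chi r(z)\big)\le0 .$$
Equality therefore holds on the support of $q$.

Finally, $a_{i,t}^2\le Ca_{i,t}$ and $s_t\le C\eta$, so
$$\nabla F_i(z)^\top\hat M\,\nabla F_i(z)\le C\eta\hat A_i+o(1)\to0 .$$
Since $M\succeq0$, this gives $M\nabla F_i(z)=0$. ∎
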